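\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Optimal Convergence Rates for Deterministic\\
Fixed-Order Splitting Methods from SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral Quadratic Constraints (IQC) bound the convergence rate of a given
algorithm through a semidefinite program (SDP). Safavi et al.\ (2018) solved
one such program for Nesterov's method, and asked for explicit IQC rates that
provably cannot be improved. We show that IQC loses nothing when the
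algorithm is designed together with its proof. Take any number of convex
functions or monotone operators, coupled by known, nondegenerate linear
relations with scalar coefficients, and accessed through gradient or proximal
oracles in any prescribed order. For every number of calls, we give an SDP
whose value is exactly the best dimension-free bound on the squared distance
to a solution that a deterministic algorithm can guarantee. A feasible point
yields a momentum method, and a certificate of infeasibility yields bad
functions for every deterministic algorithm. For periodic orders, the optimal
linear rate is determined by an SDP of fixed size. We solve it explicitly for
a sum of $n$ smooth strongly convex functions visited cyclically. For large
$n$ and large condition number, the best cyclic gradient method needs about
$\sqrt{12}$ times fewer passes than the best full-gradient method.
\end{abstract}

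\section{Introduction}

We study the problem of finding $x\in\R^{r\times d}$ such that
\begin{equation}\label{eq:problem}
U_ix\in T_i(P_ix),\qquad i=1,\dots,n .
\end{equation}
The rows of $x$ are $r$ unknown vectors of $\R^d$. The row vectors
$P_i,U_i\in\R^{1\times r}$ are known, and the operators $T_i$ are not. We make
one standing assumption.
\begin{assumption}\label{assumption}
\begin{enumerate}
\item Each index $i$ is declared \emph{convex}, in which case
$T_i=\partial g_i$ for an arbitrary closed proper convex $g_i$ on $\R^d$, or
\emph{monotone}, in which case $T_i$ is an arbitrary maximal monotone operator.
\item Each index has a nonempty set of steps
$\Gamma_i=[\gamma_i^-,\gamma_i^+]\cap(0,\infty)$, where
$0\le\gamma_i^-\le\gamma_i^+\le\infty$. Given $y\in\R^d$ and
$\gamma\in\Gamma_i$, oracle $i$ returns the pair $(p,u)$ with $u\in T_i(p)$
and $p+\gamma u=y$. If $i$ is convex, it also returns $g_i(p)$.
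\item None of $P_i$, $U_i$ and $P_i+\gamma U_i$, $\gamma\in\Gamma_i$, is zero.
\end{enumerate}
\end{assumption}
The last item excludes degenerate cases, such as an oracle that reveals its
part of the solution when queried at $y=0$.

The usual oracles are of this form. For $0<m<L$ and $\kappa=L/m$, let $S(m,L)$
be the set of $m$-strongly convex functions with $L$-Lipschitz gradient. By
Moreau's theorem \cite{BC}, $f\in S(m,L)$ if and only if
$(f-\frac m2\|\cdot\|^2)/(L-m)$ is the Moreau envelope of a closed proper
convex $g$. The graph of $\partial g$ then consists of the pairs
\begin{equation}\label{eq:pu}
p=\frac{Ly-\nabla f(y)}{L-m},\qquad u=\frac{\nabla f(y)-my}{L-m}.
\end{equation}
Since $p+u=y$, the gradient of $f$ is a convex oracle with $\Gamma=\{1\}$.
Since $y+s\nabla f(y)=(1+sm)p+(1+sL)u$, the proximal maps of $f$, with their
limiting cases $\nabla f$ and $\nabla f^*$, correspond to $\Gamma=[1,\kappa]$.
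The proximal maps of a general convex function correspond to
$\Gamma=(0,\infty)$, and a cocoercive operator to a monotone index with
$\Gamma=\{1\}$. To minimize a sum of functions, we take as rows of $x$ the
minimizer and the subgradients there of all terms but one.

A \emph{schedule} is a prescribed sequence
$I_1,\dots,I_N\subseteq\{1,\dots,n\}$. In round $t$, an algorithm sends one
query to each oracle in $I_t$, simultaneously. Its queries, its steps and its
output $\hat x$ are arbitrary deterministic functions of the initial point
$x_0$ and of earlier answers. Only oracle calls are counted. Write
$\|x\|_W^2=\operatorname{tr}(x^\top Wx)$. Given $r\times r$ matrices
$W_0,C\succeq0$, we ask whether an algorithm can guarantee
\begin{equation}\label{eq:guarantee}
\|\hat x-x_*\|_C^2\le\|x_0-x_*\|_{W_0}^2
\end{equation}
for all operators and every solution $x_*$ of \eqref{eq:problem}. Singular
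matrices are allowed, so either side may involve the primal variable alone.

The IQC framework \cite{Lessard} gives explicit rates for Gradient Descent
(GD), for ADMM \cite{FrancaBento} and for Nesterov's accelerated method (NAM).
The last of these, $\tau=(1-\sqrt{2\kappa-1}/\kappa)^{1/2}$, is due to Safavi,
Joshi, Fran\c{c}a and Bento \cite{Safavi}. They ask what the best bound
obtainable from IQC is, and call for explicit rates with ``bad'' functions that
match them. For a single function in $S(m,L)$, the exact rate of NAM with its
standard tuning \cite{PS} and the best rate of any method
\cite{TMM,ITEM,DT} are now known. For problems with several terms, exact
answers have been found one problem at a time.

Our main contribution is the exact answer for every problem
\eqref{eq:problem} and every schedule. A deterministic algorithm can guarantee
\eqref{eq:guarantee} in all dimensions if and only if an explicit SDP, with
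three variables per call, is feasible (Theorem~\ref{th:main}). When it is,
Algorithm~\ref{alg} does so, and the proof is an IQC. For periodic schedules
we obtain the optimal linear rate (Theorem~\ref{th:periodic}). As an
application, when the gradients of $n$ functions in $S(m,L)$ are queried
cyclically, the optimal rate per pass for minimizing their sum is the root
$\tau\in(0,1)$ of
\begin{equation}\label{eq:cyclic}
n\,\frac{\kappa+1}{\kappa-1}
=\frac{1+(1-\tau)^2}{1-(1-\tau)^2}+\sum_{j=1}^{n-1}\tau^{2j/n-1}.
\end{equation}

\section{Related Work}

The work of \cite{PS} determines the worst-case asymptotic rate of NAM with
its standard parameters, using spiral trajectories. It concerns one algorithm,
while we optimize over all algorithms that follow a schedule.

The closest results are the Information-Theoretic Exact Method (ITEM)
\cite{ITEM} and its matching lower bound \cite{DT}. Together they are the case
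of Theorem~\ref{th:main} with one function in $S(m,L)$. Their limiting rate
$1-1/\sqrt\kappa$ is that of the triple momentum method \cite{TMM}. The work of
\cite{ProxITEM} keeps the bound of ITEM when one proximal term is added. Exact
optimal methods are also known for function values
\cite{KF,Drori17,OptISTA,Drori26} and for fixed-point residuals
\cite{ParkRyu}. We do not treat these two criteria.

Performance estimation \cite{DroriTeboulle,THG} computes the worst case of a
given method by SDP. Optimizing over the method is nonconvex in its
coefficients, and has been approached by convex reformulations and relaxations
\cite{Constructive,ITEM} and by branch and bound \cite{BnB}. Synthesis from IQC
is studied in \cite{LS,SE}, and for composite problems in \cite{Miller}. These
approaches search within a family of methods or proofs, so a lower bound for
all algorithms requires a separate argument.

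For finite sums, \cite{WS} shows that deterministic algorithms need on the
order of $\sqrt\kappa$ passes per digit of accuracy, and \cite{DIAG} gives a
cyclic method that is faster than GD. Neither determines the optimal rate.

Finally, several ingredients of our proofs are borrowed. The update of $x_t$
is an ellipsoidal estimator \cite{Schweppe}, close in spirit to geometric
descent \cite{BLS}. Reading a gradient at an averaged point as a proximal step
goes back at least to \cite{LanZhou}. Our adversary is a resisting oracle
\cite{NY}, and its affine pieces are modeled on those of \cite{DT}. Hard
functions that depend on the observed history also appear in \cite{SPGM}.

\section{Main results}

We first recall four classical facts.
\begin{itemize}
\item Every monotone set of pairs extends to a maximal monotone operator. For
such an operator the pair in Assumption~\ref{assumption} exists and is unique
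\cite{BC}.
\item (Kirszbraun) A nonexpansive map from a subset of a Euclidean space to a
Euclidean space has a nonexpansive extension to the whole space
\cite{Kirszbraun}.
\item (Sion) If $\phi(\nu,\epsilon)$ is continuous, convex in $\nu$ on a
compact convex set and concave in $\epsilon$ on a convex set, then
$\min_\nu\sup_\epsilon\phi=\sup_\epsilon\min_\nu\phi$ \cite{Sion}.
\item In finite dimension, if a linear map vanishes at no nonzero point of a
closed convex cone, then the image of the cone is closed
\cite[Theorem 9.1]{Rockafellar}.
\end{itemize}

We now define the SDP. Let
\[
E_i=\begin{bmatrix}P_i\\U_i\end{bmatrix},\qquad
S_i=\tfrac12(P_i^\top U_i+U_i^\top P_i).
\]
To each call, that is, to each $t$ and $i\in I_t$, attach a multiplier
$Z_{t,i}=\left[\begin{smallmatrix}\alpha_{t,i}&\nu_{t,i}\\
\nu_{t,i}&\beta_{t,i}\end{smallmatrix}\right]$. Put $Z_{t,i}=0$ for
$i\notin I_t$, and
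\begin{gather*}
\Lambda_{t,i}=\sum_{s\le t}\nu_{s,i},\qquad
W_t=W_0-\sum_i\Lambda_{t,i}S_i,\\
H_t=\tfrac14\sum_iE_i^\top Z_{t,i}E_i .
\end{gather*}
With the convention $1/\infty=0$, the constraints are
\begin{gather}
Z_{t,i}\succeq0,\qquad \nu_{t,i}\ge0,\label{eq:psd}\\
\max\Big\{\gamma_i^-\alpha_{t,i},\frac{\beta_{t,i}}{\gamma_i^+}\Big\}\le
\begin{cases}\Lambda_{t,i}&i\text{ convex},\\
\nu_{t,i}&i\text{ monotone},\end{cases}\label{eq:cap}\\
W_{t-1}\succeq H_t,\label{eq:lmi}\\
W_N\succeq C,\label{eq:final}
\end{gather}
for all $i$ and $1\le t\le N$.

\begin{algorithm}[t]
\caption{Momentum method defined by multipliers $Z_{t,i}$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0$, set $\bar p_i=\bar u_i=0$ for all $i$
\FOR{$t=1,\dots,N$}
\FOR{$i\in I_t$ with $\nu_{t,i}>0$}
\STATE $\theta_i=\beta_{t,i}/\nu_{t,i}$; \ $\gamma=$ point of $\Gamma_i$
nearest to $\theta_i$
\STATE $\mu=(\theta_i/\gamma-1)_+$; \ $\mu'=(\gamma/\theta_i-1)_+$
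\STATE $y=\frac{1}{1+\mu}\big[(P_i+\theta_iU_i)x_{t-1}+\mu\bar p_i
+\theta_i\mu'\bar u_i\big]$
\STATE $(p,u)=$ answer of oracle $i$ to $(y,\gamma)$
\STATE $\tilde p_i=p+\mu(p-\bar p_i)$; \ $\tilde u_i=u+\mu'(u-\bar u_i)$
\STATE $\bar p_i\leftarrow(\Lambda_{t-1,i}\bar p_i+\nu_{t,i}\tilde p_i)/\Lambda_{t,i}$
\STATE $\bar u_i\leftarrow(\Lambda_{t-1,i}\bar u_i+\nu_{t,i}\tilde u_i)/\Lambda_{t,i}$
\ENDFOR
\STATE $\Delta=\sum_i\nu_{t,i}(P_i-\theta_iU_i)^\top(\tilde u_i-U_ix_{t-1})$
\STATE $x_t=x_{t-1}-\tfrac12W_t^\dagger\Delta$
\ENDFOR
\STATE Output $\hat x=x_N$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $W_t^\dagger$ is the pseudoinverse, and calls with
$\nu_{t,i}=0$ are ignored. We reach our main result in five steps. The first
two analyze the algorithm, and the other three construct the bad operators.
We drop the index $i$ when only one oracle is involved.

Fix a solution $x_*$, and let $p_*=Px_*$ and $u_*=Ux_*$. For a convex index,
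the functions
\begin{align*}
D(p)&=g(p)-g(p_*)-\ip{u_*}{p-p_*},\\
D^*(u)&=g^*(u)-g^*(u_*)-\ip{p_*}{u-u_*}
\end{align*}
are convex and nonnegative. Let $G_t=\Lambda_t(D(\bar p)+D^*(\bar u))$, with
$\bar p,\bar u$ taken after round $t$. Let $G_t=0$ if $\Lambda_t=0$ or the
index is monotone.

\begin{theorem}\label{th:iqc}
Suppose that a call in round $t$ satisfies \eqref{eq:psd} and \eqref{eq:cap}
with $\nu>0$, and that $G_{t-1}<\infty$. Then
\begin{gather}
\tilde p+\theta\tilde u=(P+\theta U)x_{t-1},\label{eq:virtual}\\
\nu\ip{\tilde p-p_*}{\tilde u-u_*}\ge G_t-G_{t-1}.\label{eq:iqc}
\end{gather}
\end{theorem}
\begin{proof}
Since $\alpha\beta\ge\nu^2>0$, we have $\theta>0$. Both $\theta(1+\mu')$ and
$\gamma(1+\mu)$ equal $\max\{\theta,\gamma\}$. Hence
$\tilde p+\theta\tilde u=(1+\mu)y-\mu\bar p-\theta\mu'\bar u$, which is
\eqref{eq:virtual}.

If $\mu>0$, then $\gamma=\gamma^+$ and $\nu(1+\mu)=\beta/\gamma^+$. If
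$\mu'>0$, then $\gamma=\gamma^-$ and
$\nu(1+\mu')=\gamma^-\nu^2/\beta\le\gamma^-\alpha$. For a monotone index,
\eqref{eq:cap} therefore forces $\mu=\mu'=0$, and \eqref{eq:iqc} is
monotonicity. For a convex index it gives
$\nu\mu,\nu\mu'\le\Lambda_{t-1}$.

In the convex case $u\in\partial g(p)$, so
\begin{align*}
\ip{p-p_*}{u-u_*}&=D(p)+D^*(u),\\
\ip{p-\bar p}{u-u_*}&\ge D(p)-D(\bar p),\\
\ip{p-p_*}{u-\bar u}&\ge D^*(u)-D^*(\bar u),
\end{align*}
where $\bar p,\bar u$ are the old averages. Using $\mu\mu'=0$, and omitting
terms with coefficient zero, we obtain
\begin{multline*}
G_{t-1}+\nu\ip{\tilde p-p_*}{\tilde u-u_*}\\
\ge\nu(1+\mu)D(p)+(\Lambda_{t-1}-\nu\mu)D(\bar p)\\
+\nu(1+\mu')D^*(u)+(\Lambda_{t-1}-\nu\mu')D^*(\bar u).
\end{multline*}
In each of the last two lines the coefficients are nonnegative and sum to
$\Lambda_t$. Divided by $\Lambda_t$, they are the weights that form the new
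average. By convexity, the right side is at least $G_t$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:iqc} is an IQC with storage function $G_t$. If
$\nu\mu=\Lambda_{t-1}=\tau^2\Lambda_t$ at each call, then $\bar p$ is the
previous answer, and we recover the weighted off-by-one IQC used in
\cite{Lessard,Safavi}.
\end{remark}

\begin{theorem}\label{th:upper}
Let $\cE_t=\|x_t-x_*\|_{W_t}^2+\sum_iG_{t,i}$. If round $t$ satisfies
\eqref{eq:psd}--\eqref{eq:lmi} and $\cE_{t-1}<\infty$, then
$\cE_t\le\cE_{t-1}$.
\end{theorem}
\begin{proof}
For each call with $\nu>0$, let $\omega=\sqrt{\nu/(4\theta)}$ and
\[
A=\omega(P+\theta U),\quad B=\omega(P-\theta U),\quad
b=\omega(\tilde p-\theta\tilde u).
\]
Then $A^\top A-B^\top B=\nu S$. Also $A^\top A\preceq\frac14E^\top ZE$,
because $\alpha\ge\nu/\theta$ and $\beta=\nu\theta$. Summing over these calls,
\eqref{eq:lmi} shows that $W'=W_{t-1}-\sum A^\top A\succeq0$. Thus
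\[
q(x)=\|x-x_{t-1}\|_{W'}^2+\sum\|b-Bx\|^2
\]
is a nonnegative quadratic function with leading part $\|x\|_{W_t}^2$. It is
minimized at $x_{t-1}+W_t^\dagger\sum B^\top(b-Bx_{t-1})$. This point is $x_t$,
since \eqref{eq:virtual} gives
$b-Bx_{t-1}=-2\omega\theta(\tilde u-Ux_{t-1})$. Consequently
\begin{multline*}
\|x_t-x_*\|_{W_t}^2\le q(x_*)=\|x_{t-1}-x_*\|_{W_{t-1}}^2\\
-\sum\big(\|A(x_{t-1}-x_*)\|^2-\|b-Bx_*\|^2\big).
\end{multline*}
By \eqref{eq:virtual}, each term of the last sum equals
$\nu\ip{\tilde p-p_*}{\tilde u-u_*}$. Now apply \eqref{eq:iqc}.
\end{proof}

We turn to the lower bound. Given matrices $X_1,\dots,X_{N+1}\succeq0$ and one
oracle, let $\cT$ be the set of rounds in which it is called, and define
\begin{gather*}
a_t=\sqrt{PX_tP^\top},\qquad b_t=\sqrt{UX_tU^\top},\\
M_t=\tfrac12PX_tU^\top+\sum_{s>t}PX_sU^\top .
\end{gather*}

\begin{theorem}\label{th:dual}
If \eqref{eq:psd}--\eqref{eq:final} is infeasible, there are $r\times r$
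matrices $X_1,\dots,X_{N+1}\succeq0$ such that
\begin{equation}\label{eq:gap}
\ip{C}{X_{N+1}}>\sum_{t=1}^{N+1}\ip{W_0}{X_t},
\end{equation}
and, for each oracle and all multipliers obeying \eqref{eq:psd} and
\eqref{eq:cap},
\begin{equation}\label{eq:dual}
\sum_{t\in\cT}\Big(\nu_tM_t+\tfrac14\alpha_ta_t^2+\tfrac14\beta_tb_t^2\Big)\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Conditions \eqref{eq:psd} and \eqref{eq:cap} define a closed convex cone
$\mathcal Z$. Put $H_{N+1}=0$ and
$\Phi_t(Z)=H_t+\sum_i\Lambda_{t-1,i}S_i$. Let $\mathcal K$ be the convex cone
of all tuples $(\Phi_t(Z)+Y_t)_{t=1}^{N+1}$ with $Z\in\mathcal Z$ and
$Y_t\succeq0$. Infeasibility means that
$(W_0,\dots,W_0,W_0-C)\notin\mathcal K$.

To see that $\mathcal K$ is closed, it suffices to show that no nonzero
$Z\in\mathcal Z$ has $\Phi_t(Z)\preceq0$ for all $t$. Otherwise, take a nonzero
multiplier in the first round $t$ that has one. Then $H_t\preceq0$, so this
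multiplier satisfies $E^\top ZE=0$, and $\Lambda_t=\nu$. If $\nu=0$, then
$\alpha P^\top P+\beta U^\top U=0$, so $P=0$ or $U=0$. If $\nu>0$, then
$\theta=\beta/\nu\ge\nu/\alpha$ lies in $\Gamma$ by \eqref{eq:cap}. Moreover
$E^\top ZE\succeq\frac\nu\theta(P+\theta U)^\top(P+\theta U)$, so
$P+\theta U=0$. Both cases contradict Assumption~\ref{assumption}.

Hence some linear functional $(X_t)$ is nonnegative on $\mathcal K$ and
negative at the point above. This gives $X_t\succeq0$, \eqref{eq:gap}, and
$\sum_t\ip{X_t}{\Phi_t(Z)}\ge0$ on $\mathcal Z$. When $Z$ is supported on one
oracle, the last inequality is \eqref{eq:dual}.
\end{proof}

For a convex index, call $t\in\cT$ \emph{primal} if $a_t\ge\gamma^-b_t$ and
\emph{dual} otherwise. For $\epsilon\ge0$, let
\[
\psi_t(\epsilon)=\begin{cases}
\tfrac12a_t\sqrt{b_t^2+4\epsilon/\gamma^+}&t\text{ primal},\\[2pt]
\tfrac12b_t\sqrt{a_t^2+4\epsilon\gamma^-}&t\text{ dual}.
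\end{cases}
\]
The next theorem tells the adversary how much progress $\epsilon_t$ it may
concede at each call.

\begin{theorem}\label{th:budget}
If \eqref{eq:dual} holds for a convex index, there are $\epsilon_t\ge0$,
$t\in\cT$, such that
\begin{equation}\label{eq:budget}
M_t+\psi_t(\epsilon_t)\ge\sum_{s\in\cT,\,s\ge t}\epsilon_s
\qquad\text{for all }t\in\cT.
\end{equation}
\end{theorem}
\begin{proof}
Let $h_t(\epsilon)$ be the left side minus the right side. Each $h_t$ is
concave and continuous, and $\min_th_t\to-\infty$ as $\|\epsilon\|\to\infty$.
So $\min_th_t$ attains its supremum. By Sion's theorem, it is enough to show
that, for every $\nu\ge0$,
\[
\sup_\epsilon\sum_t\nu_th_t
=\sum_t\Big(\nu_tM_t+\sup_{\epsilon_t\ge0}
[\nu_t\psi_t(\epsilon_t)-\Lambda_t\epsilon_t]\Big)
\]
is nonnegative. By \eqref{eq:dual}, this follows if each inner supremum is at
least the infimum of $\frac14(\alpha a^2+\beta b^2)$ over the pairs
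$(\alpha,\beta)$ allowed by \eqref{eq:psd} and \eqref{eq:cap}. We fix $t$ and
omit it.

If $\nu=0$, take $\epsilon=\alpha=\beta=0$. Otherwise let
$\theta_-=\gamma^-\nu/\Lambda$ and $\theta_+=\gamma^+\Lambda/\nu$. The pair
$(\nu/\theta,\nu\theta)$ is allowed for every positive finite
$\theta\in[\theta_-,\theta_+]$, and its value is
$J(\theta)=\frac\nu4(a^2/\theta+\theta b^2)$.

If $\theta_+<\infty$ and $a>\theta_+b$, the call is primal. Choosing
$\epsilon$ with $b^2+4\epsilon/\gamma^+=a^2/\theta_+^2$ gives
\[
\nu\psi(\epsilon)-\Lambda\epsilon
=\frac{\nu a^2}{2\theta_+}-\frac{\nu\theta_+}{4}
\Big(\frac{a^2}{\theta_+^2}-b^2\Big)=J(\theta_+).
\]
If $a<\theta_-b$, the call is dual, and choosing $\epsilon$ with
$a^2+4\epsilon\gamma^-=\theta_-^2b^2$ gives $J(\theta_-)$ in the same way. In
all remaining cases $\inf J=\nu ab/2$, which is the value at $\epsilon=0$.
\end{proof}

\begin{theorem}\label{th:lower}
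Suppose that \eqref{eq:psd}--\eqref{eq:final} is infeasible and that
$d\ge(n+r)N+2r$. For every deterministic algorithm that follows the schedule,
there are operators and a solution $x_*$ that violate \eqref{eq:guarantee}.
Each convex $g_i$ can be taken to be a maximum of finitely many affine
functions.
\end{theorem}
\begin{proof}
Translating the graph of each $T_i$ by $-(P_ix_0,U_ix_0)$, we may assume
$x_0=0$. Take $X_t$ from Theorem~\ref{th:dual}. We answer the queries as they
arrive, and define the operators at the end.

\emph{The solution.} Once the queries of round $t$ are known, let $\cV_t$ be
the span of all query points so far and of the rows of the previously fixed
blocks $x^{(1)},\dots,x^{(t-1)}$. Choose
$x^{(t)},\dots,x^{(N+1)}\in\R^{r\times d}$ with $x^{(s)}x^{(s)\top}=X_s$, whose
row spaces are orthogonal to $\cV_t$ and to one another. The block $x^{(t)}$ is
now fixed, and the later blocks will be chosen again in the next round. The
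rows of $\hat x$ count as the queries of round $N+1$. The bound on $d$ leaves
room for all these choices. Put $x_*=\sum_sx^{(s)}$.

Let $\cV_t^+\subseteq\cV_{t+1}$ be the sum of $\cV_t$ and the row space of
$x^{(t)}$. The vectors returned in round $t$ will lie in $\cV_t^+$. Choosing
the later blocks again changes neither $x_*x_*^\top$ nor the inner products of
rows of $x_*$ with vectors of $\cV_t^+$. The invariants below depend on $x_*$
only through these quantities, so they are not affected.

From now on we consider one oracle. Write $p^{(s)}=Px^{(s)}$,
$u^{(s)}=Ux^{(s)}$, $p_*=Px_*$ and $u_*=Ux_*$. Let $(y,\gamma)$ be the query in
round $t$, and let $(p_j,u_j)$ be the earlier answers, which lie in $\cV_t$.

\emph{Monotone index.} The invariant is that the answers and $(p_*,u_*)$ form
a monotone set. For the present $\gamma$, put $y_j=p_j+\gamma u_j$ and
$w_j=p_j-\gamma u_j$, and define $y_*,w_*,y^{(s)},w^{(s)}$ likewise. The
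invariant says that $y_j\mapsto w_j$, $y_*\mapsto w_*$ is nonexpansive. Let
$y'=\sum_{s<t}y^{(s)}$ and $w'=\sum_{s\le t}w^{(s)}$. Applying \eqref{eq:dual}
to the single multiplier $(\alpha_t,\nu_t,\beta_t)=(1/\gamma,1,\gamma)$ shows
that
\begin{align*}
\eta&=\|y_*-y'\|^2-\|w_*-w'\|^2\\
&=4\gamma M_t+a_t^2+\gamma^2b_t^2\ge0 .
\end{align*}
For $\check y\in\cV_t$ and $\check w\in\cV_t^+$, orthogonality shows that
$\|\check w-w_*\|\le\|\check y-y_*\|$ is equivalent to
$\|\check w-w'\|^2\le\|\check y-y'\|^2+\eta$. So the map
$(y_j,0)\mapsto w_j$, $(y',\sqrt\eta)\mapsto w'$, from a subset of
$\cV_t\times\R$ to $\cV_t^+$, is nonexpansive. Extend it by Kirszbraun's
theorem, let $w$ be its value at $(y,0)$, and answer $p=(y+w)/2$,
$u=(y-w)/(2\gamma)$. The same equivalence shows that the invariant persists.
At the end, let $T$ be a maximal monotone extension of the answers and
$(p_*,u_*)$.

\emph{Convex index.} Let $\varphi_j$ be the function values returned, and put
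\begin{gather*}
\ell_j(p)=\varphi_j+\ip{u_j}{p-p_j},\qquad
\ell_*(p)=\ip{u_*}{p-p_*},\\
D_j=\varphi_j-\ell_*(p_j),\qquad D_j^*=-\ell_j(p_*).
\end{gather*}
Take $\epsilon_s$ from Theorem~\ref{th:budget}. Let $e_t$ and $e_t^*$ be the
sums of $\epsilon_s$ over the primal and the dual calls $s\ge t$, respectively.
The invariant before round $t$ is
\begin{equation}\label{eq:invariant}
\ell_k(p_j)\le\varphi_j,\qquad D_j\ge e_t,\qquad D_j^*\ge e_t^*
\end{equation}
for all earlier answers $j,k$.

Suppose first that $t$ is primal. Let $\delta=0$ if $a_t=0$, and otherwise
\[
\delta=-\tfrac12u^{(t)}
-\tfrac12\sqrt{b_t^2+4\epsilon_t/\gamma^+}\;p^{(t)}/a_t .
\]
Let $u_\circ=\delta+\sum_{s\le t}u^{(s)}\in\cV_t^+$. Then $u_\circ-u_*$ is
orthogonal to $\cV_t$, and
\begin{gather}
\ip{u_\circ-u_*}{u_\circ}=\ip{\delta}{u^{(t)}+\delta}
\in[0,\epsilon_t/\gamma^+],\label{eq:d1}\\
\ip{u_\circ-u_*}{p_*}=-M_t-\psi_t(\epsilon_t)\le-e_t-e_t^*,\label{eq:d2}
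\end{gather}
where the inequality is \eqref{eq:budget}. Define
\[
\ell_\circ(p)=\ell_*(p)+e_t+\ip{u_\circ-u_*}{p},\quad
\hat g=\max\{\ell_\circ,\max_j\ell_j\}.
\]
The slope of $\ell_\circ$ is $u_\circ$. We return the answer $(p,u,\varphi)$
that $\hat g$ gives to the query, and check the three parts of
\eqref{eq:invariant}.

First, $\ell_\circ(p_j)=\ell_*(p_j)+e_t\le\varphi_j$. Hence
$\hat g(p_j)=\varphi_j$ and $u_j\in\partial\hat g(p_j)$. All answers, old and
new, thus come from one convex function, which gives the first part.

Second, $u$ is a convex combination of $u_\circ$ and the $u_j$. If
$\lambda\in[0,1]$ is the weight of $u_\circ$, then $p=y-\gamma u$ lies in
$-\gamma\lambda u_\circ+\cV_t$. In particular $p,u\in\cV_t^+$. By
\eqref{eq:d1} and $\gamma\le\gamma^+$,
\begin{align*}
\varphi-\ell_*(p)&\ge\ell_\circ(p)-\ell_*(p)\\
&=e_t-\gamma\lambda\ip{u_\circ-u_*}{u_\circ}\ge e_t-\epsilon_t=e_{t+1}.
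\end{align*}

Third, $\ell_\circ(p_*)\le-e_t^*$ by \eqref{eq:d2}, and $\ell_j(p_*)\le-e_t^*$
by \eqref{eq:invariant}. Therefore
\[
\varphi+\ip{u}{p_*-p}\le\hat g(p_*)\le-e_t^*=-e_{t+1}^* .
\]
The older answers keep their bounds because $e_t$ and $e_t^*$ do not increase.

Suppose now that $t$ is dual, so that $\gamma^->0$. Exchange $P$ with $U$, and
replace each triple $(p_j,u_j,\varphi_j)$ by
\[
\big(u_j,\ p_j,\ \ip{p_j}{u_j}-\varphi_j-\ip{p_*}{u_*}\big).
\]
This involution preserves the first part of \eqref{eq:invariant}, with $j$ and
$k$ exchanged, and it exchanges $D_j$ with $D_j^*$. It fixes $M_t$ and
exchanges $a_t$ with $b_t$. The query becomes $u+\gamma^{-1}p=y/\gamma$, with a
step of at most $1/\gamma^-$. So the primal construction applies, with
$\gamma^+$ replaced by $1/\gamma^-$ and with $e_t,e_t^*$ exchanged. We
transform its answer back.

At the end, let $g=\max\{\ell_*,\max_j\ell_j\}$. Since $D_j\ge0$, we have
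$g(p_j)=\varphi_j$ and $u_j\in\partial g(p_j)$. Since $D_j^*\ge0$, we have
$u_*\in\partial g(p_*)$.

\emph{The error.} The operators just defined reproduce every answer, so the
algorithm outputs $\hat x$ on them, and $x_*$ solves \eqref{eq:problem}. The
rows of $x^{(N+1)}$ are orthogonal to those of $\hat x$ and of the other
blocks. By \eqref{eq:gap},
\[
\|\hat x-x_*\|_C^2\ge\ip{C}{X_{N+1}}>\|x_*\|_{W_0}^2. \qedhere
\]
\end{proof}

These steps combine into our main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{assumption}, fix a schedule and matrices
$W_0,C\succeq0$. The following are equivalent.
\begin{enumerate}
\item The SDP \eqref{eq:psd}--\eqref{eq:final} is feasible.
\item Algorithm~\ref{alg}, with suitable multipliers, guarantees
\eqref{eq:guarantee} in every dimension.
\item Some deterministic algorithm that follows the schedule guarantees
\eqref{eq:guarantee} in one dimension $d\ge(n+r)N+2r$.
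\end{enumerate}
In particular, for $R\succeq0$, the best dimension-free constant $\rho\ge0$ in
$\|\hat x-x_*\|_C^2\le\rho\|x_0-x_*\|_R^2$ is obtained by minimizing $\rho$
subject to \eqref{eq:psd}--\eqref{eq:final} with $W_0=\rho R$.
\end{theorem}
\begin{proof}
If 1) holds, Theorem~\ref{th:upper} and \eqref{eq:final} give
$\|x_N-x_*\|_C^2\le\cE_N\le\cE_0=\|x_0-x_*\|_{W_0}^2$, which is 2). Clearly 2)
implies 3), and 3) implies 1) by Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}
For the guarantee \eqref{eq:guarantee}, function values and adaptive steps are
therefore of no use. Also, \eqref{eq:cap} is void when $\Gamma_i=(0,\infty)$.
A convex function with unrestricted proximal steps is thus exactly as hard as
a general maximal monotone operator, whatever the other terms are.
\end{remark}

We next deduce the optimal linear rate. Let the schedule have period $K$, with
every oracle called in each period, and extend it to all $t\in\mathbb Z$. For
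$\tau\in(0,1)$, a \emph{$\tau$-solution} is a family of multipliers with
$Z_{t+K,i}=\tau^{-2}Z_{t,i}$ that satisfies \eqref{eq:psd}--\eqref{eq:lmi} and
$W_0\succ0$, where now
\[
\Lambda_{t,i}=\sum_{s=-\infty}^{t}\nu_{s,i},\qquad
W_t=-\sum_i\Lambda_{t,i}S_i .
\]
It is \emph{strict} if $W_{t-1}\succ H_t$ for all $t$. Only one period has to
be checked, so for fixed $\tau$ this is an SDP of fixed size. Let $\tau_*$ be
the infimum of the $\tau$ that admit a $\tau$-solution, and let $\tau_*=1$ if
there are none.

\begin{theorem}\label{th:periodic}
Under Assumption~\ref{assumption}, the following hold for such a schedule.
\begin{enumerate}
\item Given a $\tau$-solution, Algorithm~\ref{alg} has periodic coefficients.
After one period of initialization it satisfies
$\|x_{kK}-x_*\|\le c\,\tau^k\|x_0-x_*\|$, where $c$ does not depend on $k$, $d$
or the operators.
\item If a deterministic algorithm using $k\ge1$ periods guarantees
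$\|\hat x-x_*\|\le\varepsilon\|x_0-x_*\|$ in every dimension, then
$\varepsilon\ge\tau_*^k$.
\item Every $\tau\in(\tau_*,1)$ admits a strict $\tau$-solution.
\end{enumerate}
\end{theorem}
\begin{proof}
The coefficients of the algorithm do not change when all multipliers are
scaled, so they are periodic. To initialize, query each oracle at
$y=(P+\gamma U)x_0$ with any fixed $\gamma\in\Gamma$, and let $(\bar p,\bar u)$
be the answer. For a convex index,
\begin{align*}
D(\bar p)+D^*(\bar u)&=\ip{\bar p-p_*}{\bar u-u_*}\\
&\le\|(P+\gamma U)(x_0-x_*)\|^2/(4\gamma).
\end{align*}
So $\cE_0$ is at most a constant times $\|x_0-x_*\|^2$.
Theorem~\ref{th:upper} uses only the relations between consecutive rounds, and
gives $\cE_{kK}\le\cE_0$. Since $W_{kK}=\tau^{-2k}W_0\succ0$, we get 1).

For 2) and 3), we show that a guarantee as in 2) with $\varepsilon<\tau^k<1$
yields a strict $\tau$-solution. We may assume $\varepsilon>0$.
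Theorem~\ref{th:main} provides multipliers for $N=kK$ with $W_0=I$ and
$W_N\succeq\varepsilon^{-2}I$. Extend them by zero to all $t\in\mathbb Z$, and
set $\bar Z_{t,i}=\sum_{l\in\mathbb Z}\tau^{2l}Z_{t+lK,i}$. This family has the
required scaling. It satisfies \eqref{eq:psd} and \eqref{eq:cap} because each
shifted copy does. For $1\le t\le K$,
\begin{align*}
\bar W_{t-1}&=\sum_{l\ge0}\tau^{2l}\big(W_{\min\{t-1+lK,N\}}-I\big)\\
&=\sum_{l=0}^{k-1}\tau^{2l}W_{t-1+lK}+\frac{\tau^{2k}W_N-I}{1-\tau^2}\\
&\succ\sum_{l=0}^{k-1}\tau^{2l}H_{t+lK}=\bar H_t,
\end{align*}
as claimed. If $\varepsilon<\tau_*^k$, we could take $\tau<\tau_*$ here, which
proves 2). If $\tau>\tau_*$, we apply 1) to a $\tau'$-solution with
$\tau'<\tau$ and take $k$ large, which proves 3).
\end{proof}

\section{The pathway towards the proof}

The constraints \eqref{eq:psd}--\eqref{eq:final} may look arbitrary. This
section explains where they come from, and nothing else depends on it.

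First, the coefficients of the algorithm are not variables of the SDP, which
is why the problem is convex. We only record what is known about $x_*$, namely
an ellipsoid with matrix $W_t$. A call with step $\theta$ converts knowledge of
$(P+\theta U)x_*$ into knowledge of $(P-\theta U)x_*$. Inequality
\eqref{eq:lmi} says that we cannot spend more than we have.

Second, when one oracle is called per round, the vectors
$(\Lambda_{t,i})_i$ form a staircase inside the convex set where $W\succeq0$.
A narrow set forces slow progress. Take $f+g$, with $f\in S(m,L)$ and $g$
convex called in turn. In the coordinates \eqref{eq:pu}, the matrix $W_t$ of a
$\tau$-solution is the form
$\Lambda_{t,2}(p+u)(mp+Lu)-\Lambda_{t,1}pu$. It is positive semidefinite only if
\[
(\sqrt L-\sqrt m)^2\le\Lambda_{t,1}/\Lambda_{t,2}\le(\sqrt L+\sqrt m)^2 .
\]
A call to $f$ multiplies this ratio by $\tau^{-2}$. Hence
$\tau\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the rate of optimally tuned ADMM
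\cite{FrancaBento}.

Third, momentum lets an oracle imitate a step that it does not offer, as
\eqref{eq:virtual} shows. Convexity allows the step to be stretched or shrunk
by a factor of up to $\Lambda_t/\nu_t$, and monotonicity alone does not. The
three forms of \eqref{eq:cap}, with bound $\nu_t$, with bound $\Lambda_t$ and
with no bound, correspond to methods of the type of GD, NAM and ADMM.

Finally, the same oracle may need a stretched step in one round and a shrunk
step in another. The natural bad function for the first case is a maximum of
affine functions, and for the second it is the conjugate of one. Our adversary
commits to neither. It keeps only its past answers and the margins $e_t$ and
$e_t^*$, so it can change sides at each call.

\section{Explicit Rates and Discussion}

As a check, take one function in $S(m,L)$ with its gradient. Then $r=1$,
$P=\kappa/(\kappa-1)$ and $U=-1/(\kappa-1)$. Let $W_0=P^2$, $\beta_t=\Lambda_t$
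and $\alpha_t=\nu_t^2/\Lambda_t$. Equality in \eqref{eq:lmi} reads
\[
\big((1-1/\kappa)\Lambda_t-\Lambda_{t-1}\big)^2
=4\Lambda_t(1+\Lambda_{t-1}/\kappa),
\]
and the squared distance shrinks by the factor $1/(1+\Lambda_N/\kappa)$. These
are the recursion and the bound of ITEM \cite{ITEM}.

Now let $f_1,\dots,f_n\in S(m,L)$ be called cyclically, one per round, and let
$y_*$ minimize their sum. Say that $\tau$ is \emph{achievable} if there is a
constant $c$ such that, for all $k$ and $d$, some deterministic algorithm with
$k$ passes guarantees $\|\hat y-y_*\|\le c\,\tau^k\|y_0-y_*\|$.

\begin{theorem}\label{th:cyclic}
With gradient oracles, the smallest achievable $\tau$ is the unique root of
\eqref{eq:cyclic} in $(0,1)$. With proximal oracles, $\Gamma_i=[1,\kappa]$, and
$n\ge2$, the infimum of the achievable $\tau$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:cyclicprox}
n\,\frac{\kappa+1}{\kappa-1}=\sum_{j=0}^{n-1}\tau^{(2j+1)/n-1}.
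\end{equation}
\end{theorem}
\begin{proof}
In both sums the exponents are symmetric about zero. Both right sides thus
decrease strictly from $\infty$ to $n$ on $(0,1)$, so the roots exist and are
unique. Let $z$ be the common left side.

\emph{Formulation.} With $(p_i,u_i)$ given by \eqref{eq:pu} for $f_i$, put
$v_i=u_i-p_i$. The optimality condition is $\sum_iv_i=-zy$. We take the $v_i$
as the rows of $x$, so that $y=-\sum_iv_i/z$, $p_i=(y-v_i)/2$ and
$u_i=(y+v_i)/2$. Assumption~\ref{assumption} holds because $z>1$. An estimate
of $x_*$ gives one of $y_*$ linearly. Conversely, one pass at a point $y$
gives each $v_i$ with error at most $\|y-y_*\|$. So the infimum of the
achievable rates is $\tau_*$, and any $\tau$ with a $\tau$-solution is
achievable.

Let $\sigma=\tau^{2/n}$, and let $Z_t$ be the multiplier of round $t$. By
cyclic symmetry, if $(Z_t)$ is a strict $\tau$-solution, so is
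$(\sigma Z_{t+1})$. Adding $n$ such shifts gives a strict solution with
$Z_t=\sigma^{-t}Z_0$. For multipliers of this form, all rounds impose the same
constraints up to symmetry. Scale $Z_0$ so that $\nu=1-\tau^2$. The function
called in round $0$ then has $\Lambda=\tau^2$ before the call and $\Lambda=1$
after it. Denote its variables by $p,u,v_0$. The function called $j$ rounds
earlier has $\Lambda=\sigma^j$, and we denote its variable by $v_j$. As
$-4p_ju_j=v_j^2-y^2$, the quadratic form of $4(W_{-1}-H_0)$ in scalar variables
is
\[
Q=\sum_{j=1}^{n-1}\sigma^j(v_j^2-y^2)-2(1+\tau^2)pu-\alpha p^2-\beta u^2 .
\]
The sum in \eqref{eq:cyclic} is
$h=\tau^{-1}\sum_{j=1}^{n-1}\sigma^j=\tau\sum_{j=1}^{n-1}\sigma^{-j}$.

\emph{Gradients.} Here $\alpha,\beta\le1$ and $\alpha\beta\ge\nu^2$. Let $\tau$
solve \eqref{eq:cyclic}, and take $\alpha=\nu^2$ and $\beta=1$. Adding
$2\tau y(zy+\sum_{j=0}^{n-1}v_j)=0$ to $Q$ and completing squares gives
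\[
Q=\sum_{j=1}^{n-1}\sigma^j(v_j+\tau\sigma^{-j}y)^2
+\frac{2+\tau}{2-\tau}\big(u+(1-\tau)^2p\big)^2 .
\]
Thus $Q\ge0$. It vanishes exactly on the line through the point $p=1$,
$u=-(1-\tau)^2$, $v_j=-\tau\sigma^{-j}y$ for $j\ge1$, which satisfies
$\sum_{j\ge0}v_j=-zy$ by \eqref{eq:cyclic}. The form of $4H_0$ is
$(\nu p+u)^2$, and it is positive at this point. Hence $W_{-1}\succ0$, and we
have a $\tau$-solution.

At the same point, every allowed pair $(\alpha,\beta)$ has
\[
\alpha p^2+\beta u^2\ge\nu^2/\beta+\beta(1-\tau)^4\ge\nu^2+(1-\tau)^4,
\]
because $\beta\le1$ and $\nu\ge(1-\tau)^2$. So $Q\le0$ there, and no strict
$\tau$-solution exists. By Theorem~\ref{th:periodic}, $\tau_*=\tau$.

\emph{Proximal maps.} Here $\alpha\le1$ and $\beta\le\kappa$. Let $\hat h$ be
the right side of \eqref{eq:cyclicprox}. The form of $4W_0$ is
$\sum_{j=0}^{n-1}\sigma^j(v_j^2-y^2)$. By Cauchy--Schwarz, it is positive
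definite if and only if
$z^2>\sum_{j=0}^{n-1}\sigma^j\sum_{j=0}^{n-1}\sigma^{-j}=\hat h^2$. So there is
no strict solution at the root, and $\tau_*$ is at least the root.

Conversely, let $z>\hat h$, so that $W_{-1},W_0\succ0$. Minimize the forms of
$4W_{-1}$ and $4W_0$ over $v_1,\dots,v_{n-1}$ with $p,u$ fixed. This gives the
positive definite forms $Ap^2+Bu^2+2(\xi\pm\nu)pu$, for some $\xi$, where
\[
A=\tfrac\tau h\big((z-1)^2-h^2\big),\qquad
B=\tfrac\tau h\big((z+1)^2-h^2\big).
\]
Hence $|\xi|+\nu<\sqrt{AB}$. Take $\alpha=\nu\sqrt{A/B}$ and
$\beta=\nu\sqrt{B/A}$. Then $A>\alpha$ and
$(A-\alpha)(B-\beta)=(\sqrt{AB}-\nu)^2>\xi^2$, so $Q\ge0$. Clearly
$\alpha\le1$. To bound $\beta$, write $\tau=e^{-n\lambda}$. Then
\[
h/\hat h=\sinh((n-1)\lambda)/\sinh(n\lambda)\le(n-1)/n,
\]
so $z\pm h\ge z/n=(\kappa+1)/(\kappa-1)$. It follows that
\[
\frac BA=\frac{z-h+1}{z-h-1}\cdot\frac{z+h+1}{z+h-1}\le\kappa^2,
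\]
and $\beta\le\kappa$. Every $\tau<1$ above the root thus has a $\tau$-solution.
\end{proof}

For fixed $n$ and $\kappa\to\infty$, expanding \eqref{eq:cyclic} and
\eqref{eq:cyclicprox} at $\tau=1$ gives, respectively,
\[
1-\tau\sim\sqrt{\frac{12n^2}{(n^2+9n+2)\kappa}},\qquad
1-\tau\sim\sqrt{\frac{12n^2}{(n^2-1)\kappa}} .
\]
A method that only sees the gradient of the sum cannot beat $1-1/\sqrt\kappa$
\cite{DT}. Using the same $n$ gradients one at a time therefore divides the
number of passes, for large $\kappa$, by $\sqrt2$ when $n=2$, and by a factor
that tends to $\sqrt{12}$ as $n$ grows. For large $n$, proximal maps bring
almost nothing more. The table lists the root of \eqref{eq:cyclic} at
$\kappa=100$, where the bound of \cite{Safavi} for NAM is $0.927$.
\begin{center}
\begin{tabular}{c|cccc}
$n$&$1$&$2$&$10$&$n\to\infty$\\\hline
$\tau$&$0.900$&$0.859$&$0.766$&$0.707$
\end{tabular}
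\end{center}
These gains are in oracle calls. As written, Algorithm~\ref{alg} stores $O(n)$
vectors for this problem and does $O(nd)$ arithmetic per call.

\section{Conclusion and Future Work}

For every problem \eqref{eq:problem} satisfying Assumption~\ref{assumption},
and every prescribed order of calls, one SDP gives the best dimension-free
distance guarantee of deterministic algorithms, a method that attains it, and
bad functions that match it. In this setting, the best bound that IQC can
produce is the best bound that is true.

Our lower bound does not cover randomized algorithms, orders chosen during the
run, or small dimensions. We have also not treated bounds on function values,
or couplings through an unknown matrix that is accessed by multiplication. We
do not know whether an exact SDP of the same generality exists in these
settings.

\begin{thebibliography}{99}

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator
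Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization
algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.},
vol.~26, pp. 57--95, 2016.

\bibitem{FrancaBento}
G.~Fran\c{c}a and J.~Bento, ``An explicit rate bound for over-relaxed ADMM,''
\emph{ISIT}, pp. 2104--2108, 2016.

\bibitem{Safavi}
S.~Safavi, B.~Joshi, G.~Fran\c{c}a, and J.~Bento, ``An explicit convergence
rate for Nesterov's method from SDP,'' \emph{ISIT}, pp. 1560--1564, 2018.

\bibitem{PS}
S.~Pokutta and B.~Stellato, ``The exact worst-case asymptotic rate of Nesterov
acceleration for strongly convex optimization,'' arXiv:2610.15125, 2026.

\bibitem{TMM}
B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally
convergent first-order method for minimizing strongly convex functions,''
\emph{IEEE Control Syst. Lett.}, vol.~2, pp. 49--54, 2018.

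\bibitem{ITEM}
A.~Taylor and Y.~Drori, ``An optimal gradient method for smooth strongly convex
minimization,'' \emph{Math. Program.}, vol. 199, 2023.

\bibitem{DT}
Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex
minimization,'' \emph{J. Complexity}, vol.~68, 2022.

\bibitem{ProxITEM}
M.~Upadhyaya, D.~Berg~Thomsen, A.~Dieuleveut, and A.~B. Taylor, ``An optimal
first-order method for smooth and strongly convex composite optimization and
its stationary limit,'' arXiv:2605.22929, 2026.

\bibitem{KF}
D.~Kim and J.~A. Fessler, ``Optimized first-order methods for smooth convex
minimization,'' \emph{Math. Program.}, vol. 159, 2016.

\bibitem{Drori17}
Y.~Drori, ``The exact information-based complexity of smooth convex
minimization,'' \emph{J. Complexity}, vol.~39, 2017.

\bibitem{OptISTA}
U.~Jang, S.~Das~Gupta, and E.~K. Ryu, ``Computer-assisted design of accelerated
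composite optimization methods: OptISTA,'' arXiv:2305.15704, 2023.

\bibitem{Drori26}
Y.~Drori, ``Exact oracle complexity for function-value suboptimality under
weighted initial conditions,'' arXiv:2609.33360, 2026.

\bibitem{ParkRyu}
J.~Park and E.~K. Ryu, ``Exact optimal accelerated complexity for fixed-point
iterations,'' \emph{ICML}, 2022.

\bibitem{DroriTeboulle}
Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth
convex minimization: a novel approach,'' \emph{Math. Program.}, vol. 145, 2014.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,''
\emph{Math. Program.}, vol. 161, 2017.

\bibitem{Constructive}
Y.~Drori and A.~B. Taylor, ``Efficient first-order methods for convex
minimization: a constructive approach,'' \emph{Math. Program.}, vol. 184, 2020.

\bibitem{BnB}
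S.~Das~Gupta, B.~P.~G. Van~Parys, and E.~K. Ryu, ``Branch-and-bound performance
estimation programming: a unified methodology for constructing optimal
optimization methods,'' \emph{Math. Program.}, vol. 204, 2024.

\bibitem{LS}
L.~Lessard and P.~Seiler, ``Direct synthesis of iterative algorithms with
bounds on achievable worst-case convergence rate,'' \emph{American Control
Conference}, 2020.

\bibitem{SE}
C.~Scherer and C.~Ebenbauer, ``Convex synthesis of accelerated gradient
algorithms,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.

\bibitem{Miller}
J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, ``Structure, analysis, and
synthesis of first-order algorithms,'' arXiv:2603.24795, 2026.

\bibitem{WS}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite
objectives,'' \emph{NeurIPS}, 2016.

\bibitem{DIAG}
A.~Mokhtari, M.~G\"urb\"uzbalaban, and A.~Ribeiro, ``Surpassing gradient
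descent provably: a cyclic incremental method with linear convergence rate,''
\emph{SIAM J. Optim.}, vol.~28, 2018.

\bibitem{Schweppe}
F.~C. Schweppe, ``Recursive state estimation: unknown but bounded errors and
system inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.

\bibitem{BLS}
S.~Bubeck, Y.~T. Lee, and M.~Singh, ``A geometric alternative to Nesterov's
accelerated gradient descent,'' arXiv:1506.08187, 2015.

\bibitem{LanZhou}
G.~Lan and Y.~Zhou, ``An optimal randomized incremental gradient method,''
\emph{Math. Program.}, vol. 171, 2018.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{SPGM}
B.~Grimmer, K.~Shu, and A.~L. Wang, ``Beyond minimax optimality: a subgame
perfect gradient method,'' arXiv:2412.06731, 2024.

\bibitem{Kirszbraun}
M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche
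Transformationen,'' \emph{Fund. Math.}, vol.~22, pp. 77--108, 1934.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8,
pp. 171--176, 1958.

\bibitem{Rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
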